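\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\dmax}{\bar{\delta}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Limits of Simultaneous Grid Probing for Topology\\
Identification under Worst-Case Modeling Errors}
\author{Claude}
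\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level-set method of Cavraro and Kekatos identifies a radial feeder by actuating its $P$ inverters one at a time. This letter determines how much time can be saved by actuating them together. All leaves host inverters, and voltage readings carry Gaussian noise. The contribution of each inverter to each linearized line drop has a worst-case relative error $\eta<1$, which the one-at-a-time protocol tolerates. When only probing buses are metered, the best speed-up over all adaptive randomized strategies is $K=1+\ln(2+\Lambda)/\ln(1+\theta)$ within absolute constants, provided $P$ is large and $K\leq P/\ln^2P$. Here $\Lambda$ is a signal-to-noise ratio, and $\theta$ is $\eta/(1-\eta)$ times the ratio of the largest to the smallest resistance. For any $\eta>0$, the speed-up thus stays bounded as the feeder grows. With the other parameters fixed, the minimum probing time is $\Theta(P\log P)$, or $\Theta(P/\log P)$ if the errors do not change between actions. By contrast, $O(\log^2P\log N)$ periods suffice when all $N$ buses are metered.
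\end{abstract}

\begin{IEEEkeywords}
Distribution grids; topology identification; experiment design; minimax bounds.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{V}{oltage} control and optimal power flow both start from a feeder model, and the model on record is often out of date. Because switching can reconfigure a feeder several times a day, it matters not only whether its topology can be learned, but also how long this takes.

Passive methods infer the topology from the statistics of meter data; see \cite{park} and the tutorial \cite{tutorial}. Cavraro and Kekatos instead perturb inverter injections and read the voltage response \cite{ck19,ck18}. The algorithms of \cite{ck18} group buses with equal responses into \emph{level sets}. If all leaves are probed, they return the feeder when every bus is metered (complete data), and a reduced grid when only the $P$ probing buses are metered (partial data). Under noise, the inverters take turns, and each repeats its action until the noise averages out. The guarantees in \cite{ck19,ck18} and in the later work \cite{taheri} require at least $P$ actions. Reference \cite{ck19} calls the number of leaves a fundamental limit, but proves only that it is sufficient.

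A reduced grid has $O(P)$ parameters and every action returns $P$ readings, so one may hope to save a factor of nearly $P$ by probing simultaneously. The lower bounds we are aware of do not settle this question. Those of \cite{li,rin} concern fully metered networks. Those for reconstructing trees from distances \cite{king} charge for each matrix entry, whereas a probing action returns a whole matrix--vector product. Simultaneous probing also raises an issue of robustness. The level sets of a single inverter survive large relative errors in the line drops, while separating superposed responses relies on the accuracy of the model. In spectroscopy, errors that grow with the signal are known to erode the advantage of multiplexing \cite{hadamard}.

This letter quantifies that trade-off for leaf-probed radial feeders under worst-case relative errors, and makes three contributions. First, it finds the minimum probing time with partial data and Gaussian noise, within absolute constants for large feeders. A lower bound covers all adaptive strategies (Section~\ref{sec:lower}), and a graph algorithm attains it (Section~\ref{sec:upper}). For any fixed positive error level, the protocol of \cite{ck18} is optimal in order. Second, nearly linear time remains necessary if the errors are constant, or if they consist of one varying gain per line and per inverter (Section~\ref{sec:restricted}). Third, the obstruction is due to unmetered buses, since polylogarithmic time suffices with complete data (Section~\ref{sec:complete}). Table~\ref{tab} collects the resulting orders.

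\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Minimum Probing Time as $P\to\infty$, for Fixed Error Level, Resistance Bounds, Inverter Rating, and Noise Variance}
\label{tab}\centering
\begin{tabular}{|l|l|l|c|}
\hline
Data & Errors & Periods & Thm.\\
\hline\hline
partial & general, $\eta>0$ & $\Theta(P\log P)$ & \ref{th:lower}, \ref{th:upper}\\
partial & constant, $\eta>0$ & $\Theta(P/\log P)$ & \ref{th:constant}\\
partial & separable, $\eta>0$ & $\Omega(P)$, $O(P\log P)$ & \ref{th:upper}, \ref{th:separable}\\
partial & none & $O(\log^3P)$ & \ref{th:upper}\\
complete & general & $O(\log^2P\log N)$ & \ref{th:complete}\\
\hline
\end{tabular}
\end{table}

\section{Modeling Preliminaries}\label{sec:model}
A single-phase radial feeder is a tree on the buses $\{0,\ldots,N\}$ rooted at the substation $0$. Bus $n\neq0$ is fed from its parent $\pi_n$ through a line of resistance $r_n>0$. The probing buses form a set $\mcP\subseteq\{1,\ldots,N\}$ of size $P\geq2$. We adopt the placement condition of \cite{ck18}.

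\begin{assumption}
Every leaf belongs to $\mcP$.
\end{assumption}

The \emph{cluster} $C_n$ of bus $n\neq0$ is the set of probing buses in the subtree rooted at $n$. Clusters are nonempty, and any two are nested or disjoint. Let $\mcC$ be the family of distinct clusters.

Lines feeding buses with the same cluster $C$ are in series. Merging them into one line, whose resistance $r_C$ is their sum, gives the \emph{reduced grid} of \cite{ck18} with the substation retained. Its topology is equivalent to $\mcC$: the parent of a cluster is the smallest cluster properly containing it (or else the substation), and each probing bus sits at the smallest cluster containing it. With partial data, the task is therefore to find $\mcC$.

\begin{assumption}\label{as:r}
Bounds $0<r_{\min}\leq r_{\max}$ are known such that $r_{\min}\leq r_C\leq r_{\max}$ for all $C\in\mcC$.
\end{assumption}

\section{Grid Probing under Modeling Errors}\label{sec:probing}
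In each period, the operator commands an \emph{action} $\bdelta\in[-\dmax,\dmax]^P$ of injection changes. The resulting voltage changes satisfy $u_0=0$ and
\begin{equation}\label{eq:model}
u_n-u_{\pi_n}=r_n\sum_{m\in C_n}(1+\epsilon_{n,m})\,\delta_m,\qquad|\epsilon_{n,m}|\leq\eta,
\end{equation}
where $0\leq\eta<1$. The case $\eta=0$ is the linearized distribution flow model used in \cite{ck18}. The errors $\epsilon_{n,m}$ allow for inverter tracking errors, resistance drift, and marginal losses. They are unknown, and may depend on the current and past actions.

The reading in period $t$ is $\bu(t)+\bn(t)$, restricted to the metered buses. The noise vectors $\bn(t)$ are zero-mean Gaussian and independent across periods. Their entries may be correlated and have variance at most $\sigma^2$, where $\sigma>0$.

A \emph{strategy} knows $(\mcP,\eta,r_{\min},r_{\max},\dmax,\sigma)$. It chooses each action from past readings, possibly at random, and finally outputs a topology. The \emph{minimum probing time} $T^\star$ is the least number of periods in which some strategy is correct with probability at least $1/2$, for all admissible feeders, errors, and noise. Data are partial until Section~\ref{sec:complete}. Define
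\begin{equation}\label{eq:params}
g:=(1-\eta)r_{\min},\quad\theta:=\frac{\eta r_{\max}}{g},\quad\Lambda:=\frac{g\dmax}{\sigma\sqrt{\ln P}},
\end{equation}
\begin{equation}\label{eq:K}
T_0:=P\max\{1,\Lambda^{-2}\},\qquad K:=1+\frac{\ln(2+\Lambda)}{\ln(1+\theta)},
\end{equation}
with $K=\infty$ if $\eta=0$.

Let $f_C$ be the sum of \eqref{eq:model} over the buses with cluster $C$, which we call the \emph{drop} of $C$. Then
\begin{equation}\label{eq:sum}
u_m=\sum_{C\in\mcC:\,m\in C}f_C,\qquad m\in\mcP.
\end{equation}
The next properties are immediate from \eqref{eq:model}.

\begin{lemma}\label{le:drop}
For every cluster $C$:
\begin{enumerate}
\item[(i)] if no bus of $C$ injects, then $f_C=0$;
\item[(ii)] if the injections in $C$ are nonnegative, then $f_C\geq g\sum_{m\in C}\delta_m$; and
\item[(iii)] if they sum to zero, then $|f_C|\leq\theta g\sum_{m\in C}|\delta_m|$.
\end{enumerate}
\end{lemma}

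Suppose each action is repeated $M$ times and the readings are averaged. The averaged voltages still obey \eqref{eq:model}. Choose
\begin{equation}\label{eq:M}
M:=\left\lceil256(1+2/\Lambda)^2\right\rceil,\qquad w:=4\sigma\sqrt{(\ln P)/M},
\end{equation}
so that $M=\Theta(T_0/P)$ and
\begin{equation}\label{eq:margin}
g\dmax/(4w)\geq2+\Lambda.
\end{equation}
A standard Gaussian exceeds $x$ in magnitude with probability at most $e^{-x^2/2}$. Hence each averaged noise entry exceeds $w$ with probability at most $P^{-8}$.

Assume none does, and let bus $m$ alone inject $\dmax$. By Lemma~\ref{le:drop}, each cluster containing $m$ raises the voltage of its members by at least $g\dmax>4w$, and all other drops vanish. Sort the readings together with $u_0=0$ and cut at gaps larger than $2w$. This gives the level sets of $m$, and thus every cluster containing $m$. The protocol of \cite{ck18} therefore works for all $\eta<1$ and takes $PM=\Theta(T_0)$ periods. The question is how far below $T_0$ one can go.

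\section{Probing Limits with Partial Data}\label{sec:lower}
Throughout this section $\eta>0$. The hard feeders derive from the chain $0,1,\ldots,P$, in which every line has resistance $r_{\max}$ and every bus but $0$ is probing. Without errors, its response is $\bR^0\bdelta$, where $R^0_{j,m}=r_{\max}\min\{j,m\}$.

To \emph{detach} a bus $i<P$, leave an unmetered junction in its place, and move the bus to the end of a lateral of resistance $r_{\min}$ and error $-\eta$. This adds the cluster $\{i\}$. Write $b_i=1$ if bus $i$ is detached and $b_i=0$ otherwise. On the two chain lines next to position $i$, set $\epsilon_{i,i}=0$ and $\epsilon_{i,m}=-\epsilon_{i+1,m}=\xi_{i,m}$ for $m>i$. These errors cancel downstream, so the only voltage affected is
\begin{equation}\label{eq:site}
u_i=(\bR^0\bdelta)_i+b_ig\delta_i+r_{\max}\sum_{m>i}\xi_{i,m}\delta_m.
\end{equation}
Downstream injections can thus hide the lateral. Let $\bd_m\in\mathbb{R}^T$ collect the injections of bus $m$ over $T$ periods. In the noiseless setting of \cite{ck18}, where resistances are unrestricted, at most one of the $P$ actions can be saved.

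\begin{proposition}\label{pro:noiseless}
Remove the noise and Assumption~\ref{as:r}. For every $\eta>0$, a deterministic strategy that always finds $\mcC$ needs at least $P-1$ periods, even if the errors are the same in all periods.
\end{proposition}

\begin{IEEEproof}
Run the strategy on the error-free chain, and suppose it stops after $T\leq P-2$ periods. The vectors $\bd_i$ lying outside $\operatorname{span}\{\bd_m:m>i\}$ are linearly independent, so there are at most $T$ of them. Hence $\bd_i=\sum_{m>i}c_m\bd_m$ for some $i<P$. Detach this bus and set $\xi_{i,m}=-gc_m/r_{\max}$, which is admissible if the lateral is short enough. By \eqref{eq:site}, no reading changes.
\end{IEEEproof}

We now restore Assumption~\ref{as:r}. Let $A_i:=\sum_{m>i}|\delta_m|$. The last term of \eqref{eq:site} can take any value in $[-\theta gA_i,\theta gA_i]$. Let it vanish if $b_i=0$, and cancel as much of $g\delta_i$ as possible if $b_i=1$. Then $u_i=(\bR^0\bdelta)_i+b_is_i$, where
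\begin{equation}\label{eq:s}
s_i:=g\operatorname{sign}(\delta_i)\max\{|\delta_i|-\theta A_i,\,0\}.
\end{equation}
To expose several laterals at once, an action must grow geometrically towards the substation, and the rating $\dmax$ limits this growth.

\begin{lemma}\label{le:count}
For any action and $0<x<g\dmax$, at most $\lceil\ln(g\dmax/x)/\ln(1+\theta)\rceil$ buses have $|s_i|>x$.
\end{lemma}

\begin{IEEEproof}
Let these buses be $i_1>\cdots>i_k$, and put $x_j:=\theta A_{i_j}+x/g$. Then $x_j<|\delta_{i_j}|\leq\dmax$ and $x_{j+1}\geq x_j+\theta|\delta_{i_j}|\geq(1+\theta)x_j$. Hence $(1+\theta)^{k-1}x/g<\dmax$.
\end{IEEEproof}

A first consequence holds for feeders of any size.

\begin{proposition}\label{pro:bounded}
Replace the Gaussian noise by arbitrary noise whose entries are at most $w\in(0,g\dmax/2)$ in magnitude. A deterministic strategy that always finds $\mcC$ needs
\[
T\geq(P-1)\Big/\left\lceil\frac{\ln(g\dmax/(2w))}{\ln(1+\theta)}\right\rceil.
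\]
\end{proposition}

\begin{IEEEproof}
Answer each action with $\bR^0\bdelta$, adding $s_i/2$ at every bus $i<P$ with $|s_i|\leq2w$. These answers fit the chain. They also fit the chain with only bus $i$ detached, unless $|s_i|>2w$ in some period. All $P-1$ alternatives must be excluded, so the claim follows from Lemma~\ref{le:count} with $x=2w$.
\end{IEEEproof}

For example, take $\eta=5\%$, $r_{\max}=30r_{\min}$, and $w=g\dmax/5$. The protocol of \cite{ck18} succeeds in $P$ periods, and $P-1$ are necessary because $1+\theta>2.5$.

For Gaussian noise, take $\bn(t)$ with covariance $\sigma^2\bI$. Call the odd buses $i<P$ \emph{sites}; there are $q=\lfloor P/2\rfloor\geq P/3$ of them. Different sites use disjoint pairs of lines, so \eqref{eq:site} can be imposed at all of them together. This yields $2^q$ distinct reduced grids indexed by $\bb\in\{0,1\}^q$. The \emph{record} of a strategy consists of its random choices and its readings. The next lemma, proved in the appendix, says that finding $\bb$ requires information of order $\ln P$ at many sites. A similar logarithmic overhead is familiar from noisy computation \cite{feige}.

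\begin{lemma}\label{le:bits}
Let $\{Q_{\bb}:\bb\in\mathbb{R}^q\}$ be probability laws of the record such that
\begin{equation}\label{eq:lr}
\frac{dQ_{\bb}}{dQ_{\mathbf{0}}}=\exp\sum_i\left(b_iS_i-\tfrac12b_i^2J_i\right),
\end{equation}
where $S_i$ and $J_i\geq0$ are functions of the record. Suppose that in every record, at most $P/6$ sites have $J_i>\frac12\ln P$. If $\bb$ is uniform on $\{0,1\}^q$, any estimate equals $\bb$ with probability at most $24/\sqrt P$.
\end{lemma}

\begin{theorem}\label{th:lower}
Let $\eta>0$. For every strategy using $T\leq T_0/(18K)$ periods of partial data, there are an admissible feeder, errors, and noise for which it is correct with probability at most $24/\sqrt P$.
\end{theorem}

\begin{IEEEproof}
Let $z_i(t)$ be the reading of bus $i$ minus $(\bR^0\bdelta(t))_i$. With the errors leading to \eqref{eq:s}, it equals $b_is_i(t)$ plus noise at a site, and pure noise elsewhere. This defines $Q_{\bb}$ for all real $\bb$. Since $s_i(t)$ is determined by the record before period $t$, \eqref{eq:lr} holds with
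\[
S_i=\sigma^{-2}\sum_ts_i(t)z_i(t),\qquad J_i=\sigma^{-2}\sum_ts_i^2(t).
\]
Put $\tau:=\min\{g\dmax,\sigma\sqrt{\ln P}\}$, so that $g\dmax/\tau=\max\{1,\Lambda\}$ and $\tau^2=\sigma^2(P/T_0)\ln P$. By Lemma~\ref{le:count}, every action satisfies
\begin{align}
\sum_i\min\{s_i^2,\tau^2\}&\leq\int_0^\tau2x\left(1+\frac{\ln(g\dmax/x)}{\ln(1+\theta)}\right)dx\nonumber\\
&=\tau^2\left(1+\frac{\frac12+\ln\max\{1,\Lambda\}}{\ln(1+\theta)}\right)\nonumber\\
&\leq\tfrac32K\tau^2.\label{eq:budget}
\end{align}
Because $|s_i|\leq g\dmax$, we have $\min\{s_i^2,\sigma^2\ln P\}=\min\{s_i^2,\tau^2\}$. Summing \eqref{eq:budget} over the periods gives
\[
\sum_i\min\{J_i,\ln P\}\leq\frac{3KTP\ln P}{2T_0}\leq\frac{P\ln P}{12}.
\]
Thus at most $P/6$ sites have $J_i>\frac12\ln P$. Lemma~\ref{le:bits} bounds the success probability on average over $\bb$, and hence for some $\bb$.
\end{IEEEproof}

If only one inverter acts per period, the left side of \eqref{eq:budget} is at most $\tau^2$, and the proof applies with $K$ replaced by $1$. So $T_0$ is the exact order of one-at-a-time probing, and simultaneous probing can gain at most a factor $O(K)$ over it.

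\section{Topology Recovery in Minimum Time}\label{sec:upper}
We next attain this gain on every feeder. Each action is repeated as in \eqref{eq:M}, and for now all averaged noise entries are assumed to lie within $\pm w$, where $4w<g\dmax$. Recovery has two stages: \emph{s1)} finding $2P-1$ sets that include all clusters; and \emph{s2)} deciding which of these sets are clusters.

\begin{definition}
A nonempty set $B\subseteq\mcP$ is a \emph{bundle} if every cluster contains $B$, is contained in $B$, or is disjoint from $B$.
\end{definition}

Clusters, singletons, and $\mcP$ are bundles. If $m,m'$ belong to a bundle $B$, any cluster containing exactly one of them lies inside $B$. By \eqref{eq:sum}, the difference $u_m-u_{m'}$ involves only the drops of such clusters, and Lemma~\ref{le:drop} controls these regardless of the injections outside $B$. Hence \emph{disjoint bundles can be examined in the same action}.

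Stage \emph{s1)} recurses on random pivots, as do the tree reconstruction methods of \cite{ek,afshar}. A bundle $B$ with $|B|\geq2$ is divided in two steps.

The \emph{first step} injects $\dmax$ at a uniformly random $m\in B$. The level sets of $m$ within $B$ reveal the clusters that contain $m$ and lie properly inside $B$. Together with $B$ and $\{m\}$, they form a chain
\[
B=B_0\supsetneq B_1\supsetneq\cdots\supsetneq B_d=\{m\}.
\]
Split each $B_l$ with $l<d$ into $B_{l+1}$ and $W_l:=B_l\setminus B_{l+1}$.

The \emph{second step} is taken only if some $W=W_l$ has more than $|B|/2$ buses. Partition $W$ into \emph{parts}: the maximal clusters inside $W$, and singletons for the remaining buses. Order $W$ arbitrarily, and let $U_j$ be the union of the parts meeting its first $j$ buses. As shown in the appendix, one action reveals $U_j$. Bisection then finds a $j$ with $|U_{j-1}|\leq|B|/2<|U_j|$. Split $W$ into $U_j$ and $W\setminus U_j$, and split $U_j$ into $U_{j-1}$ and $U_j\setminus U_{j-1}$. Splits with an empty side are skipped.

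Starting from $\mcP$, each \emph{round} applies both steps in parallel to all unsplit sets of size at least two. Let $\mcH$ be the family of all sets formed, including $\mcP$. The following is proved in the appendix.

\begin{proposition}\label{pro:s1}
All sets in $\mcH$ are bundles, and a round takes at most $1+\lceil\log_2P\rceil$ actions. With probability at least $1-1/P$ over the pivots, only singletons remain unsplit after $\lceil11\ln P\rceil$ rounds. In that case $\mcC\subseteq\mcH$.
\end{proposition}

Stage \emph{s1)} is therefore fast at any error level. The cost identified in Section~\ref{sec:lower} falls on stage \emph{s2)}. There we use geometric amplitudes, as Lemma~\ref{le:count} suggests, and pair each injection with an opposite one so that no resistance needs to be known.

\begin{proposition}\label{pro:s2}
Suppose stage \emph{s1)} has succeeded, and let the integer $k\geq1$ satisfy $(1+4\theta)^{k-1}<g\dmax/(4w)$. Then $\mcC$ can be found with at most $2P/k+4(1+\log_2P)$ actions. These actions are fixed once $\mcH$ is known, and each inverter takes part in at most three of them.
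\end{proposition}

\begin{IEEEproof}
Set $f_B=0$ for $B\in\mcH\setminus\mcC$. We use the heavy-path decomposition of \cite{st}. In each split, call the larger side \emph{heavy} and the other \emph{light}, breaking ties arbitrarily. From a set $X_1$ that is light or equals $\mcP$, follow heavy sides to get a \emph{path}
\[
X_1\supsetneq X_2\supsetneq\cdots\supsetneq X_{L+1}=\{x\}.
\]
Call $x$ the \emph{tip} of $X_1$. Let $Y_i:=X_i\setminus X_{i+1}$ be the light sets along the path, let $y_i$ be the tip of $Y_i$, and put $y_{L+1}:=x$.

\emph{Heavy sets.} Inject $\dmax$ at $x$. By \eqref{eq:sum}, $u_{y_i}-u_{y_{i-1}}=f_{X_i}$ for $2\leq i\leq L+1$. This exceeds $4w$ if $X_i$ is a cluster and is zero otherwise, so one action tests all these sets. On the path from $\mcP$, the voltage $u_{y_1}=f_{\mcP}$ tests $\mcP$ as well.

\emph{Light sets.} Take a batch of at most $k$ indices $i_1>i_2>\cdots$ from $\{1,\ldots,L\}$, all congruent modulo $3$. With $a_j:=\dmax(1+4\theta)^{j-k}$, inject $a_j$ at $y_{i_j}$ and $-a_j$ at $y_{i_j-1}$, omitting the latter if $i_j=1$.

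Fix $i=i_j$. Let $y'$ be $y_i$ if $Y_i$ is a singleton, and any bus on the light side of $Y_i$ otherwise. No proper subset of $Y_i$ in $\mcH$ that contains $y'$ has an injection. Neither does $Y_{i+1}$ when $i<L$. Hence
\[
u_{y'}-u_{y_{i+1}}=f_{Y_i}-f_{X_{i+1}}.
\]
The injections inside $X_{i+1}$ are $\pm a_1,\ldots,\pm a_{j-1}$ and sum to zero. By Lemma~\ref{le:drop}-(iii), the measured difference is within
\[
E_j:=2\theta g\sum_{l<j}a_l+2w=\frac{g(a_j-a_1)}{2}+2w
\]
of $f_{Y_i}$. The condition on $k$ says that $ga_1>4w$, so $2E_j<ga_j$. Since $f_{Y_i}\geq ga_j$ for a cluster, $Y_i$ is a cluster exactly when the measured difference exceeds $E_j$.

\emph{Counting.} A path takes at most $1+3\lceil L/(3k)\rceil\leq4+L/k$ actions. Define its \emph{depth} $h$ as the number of light sets containing $X_1$. Then $L<|X_1|\leq P/2^h$. Paths of equal depth start at disjoint bundles and are handled in parallel. Summing over $0\leq h\leq\log_2P$ gives the stated total. Each bus is the tip of exactly one path, so it injects once for heavy sets and at most twice for light sets.
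\end{IEEEproof}

Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{Simultaneous Probing with Partial Data}\label{alg}
\begin{algorithmic}[1]
\Require $\mcP$, $\eta$, $r_{\min}$, $r_{\max}$, $\dmax$, $\sigma$.
\State Set $M$ and $w$ by \eqref{eq:M}; average each action over $M$ periods.
\State Set $k=\lceil\ln(2+\Lambda)/\ln(1+4\theta)\rceil$, or $k=P$ if $\eta=0$.
\State From $\mcP$, run $\lceil11\ln P\rceil$ rounds of splitting to obtain $\mcH$.
\For{$h=0,\ldots,\lfloor\log_2P\rfloor$}
\State On all paths of depth $h$, test the heavy sets in one action, and the light sets in batches of $k$.
\EndFor
\Ensure The sets of $\mcH$ that pass their test.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $0\leq\eta<1$, and let $P$ exceed an absolute constant. Algorithm~\ref{alg} finds $\mcC$ from partial data with probability at least $1-2/P$ in
\[
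O\left(\frac{T_0}{K}+\frac{T_0\log^2P}{P}\right)
\]
periods. Consequently, $T^\star=\Theta(T_0/K)$ whenever $K\leq P/\ln^2P$. All implied constants are absolute.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:margin}, the chosen $k$ meets the condition of Proposition~\ref{pro:s2}. For $\eta>0$, the inequality $\ln(1+4\theta)\leq4\ln(1+\theta)$ gives $k\geq\max\{1,(K-1)/4\}\geq K/5$. For every $\eta$, the two stages thus use $O(P/K+\log^2P)$ actions of $M=\Theta(T_0/P)$ periods each. There are $O(P^2)$ averaged noise entries, so all lie within $\pm w$ except with probability $O(P^{-6})$. The pivots fail with probability at most $1/P$. The lower bound on $T^\star$ is Theorem~\ref{th:lower}.
\end{IEEEproof}

If $(\eta,r_{\min},r_{\max},\dmax,\sigma)$ are held fixed, then $T_0=\Theta(P\log P)$. Thus $T^\star=O(\log^3P)$ for $\eta=0$, whereas $T^\star=\Theta(P\log P)$ for every $\eta>0$.

\section{Probing Limits with Restricted Errors}\label{sec:restricted}
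The errors behind Theorem~\ref{th:lower} react to the action, and they differ across pairs of lines and inverters. Removing either freedom saves only logarithmic factors. In this section $\eta>0$, and asymptotic notation refers to $P\to\infty$ with $(\eta,r_{\min},r_{\max},\dmax,\sigma)$ fixed. Both results are proved in the appendix.

Call the errors \emph{constant} if they are fixed before probing starts. The feeder is then a linear time-invariant system.

\begin{theorem}\label{th:constant}
Under constant errors and partial data, $T^\star=\Theta(P/\log P)$. More precisely, a strategy using
\begin{equation}\label{eq:constant}
T\leq\frac{P\ln(1+\theta^2/12)}{6\ln(1+P\theta^2\Lambda^2)}
\end{equation}
periods has worst-case success probability at most $25/\sqrt P$. For large $P$, success probability $1-2/P$ is attained in $O(P/\log P)$ periods.
\end{theorem}

Call the errors \emph{separable} if $1+\epsilon_{n,m}=(1+\alpha_n)(1+\beta_m)$ with $|\alpha_n|,|\beta_m|\leq\eta/3$. There is then one uncertain gain per line and one per inverter, and both may depend on the action.

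\begin{theorem}\label{th:separable}
Under separable errors and partial data, $T^\star=\Omega(P)$.
\end{theorem}

\section{Topology Recovery with Complete Data}\label{sec:complete}
The lower bounds rest on unmetered junctions. When every bus is metered, stage \emph{s2)} can be replaced by direct voltage comparisons.

\begin{theorem}\label{th:complete}
Let all $N$ buses be metered, let every line have resistance at least $r_{\min}$, and let $P$ exceed an absolute constant. For any $0\leq\eta<1$, the entire topology can be found with probability at least $1-2/P$ in
\[
O\left(\left(1+\frac{\sigma^2\ln N}{g^2\dmax^2}\right)\log^2P\right)
\]
periods. No upper bound on the resistances is needed.
\end{theorem}

\begin{IEEEproof}
Repeat each action $M=1+\lceil256\sigma^2\ln N/(g\dmax)^2\rceil$ times, so that $w:=4\sigma\sqrt{(\ln N)/M}$ satisfies $4w<g\dmax$. Over $O(\log^2P)$ actions, all averaged noise entries lie within $\pm w$ except with probability $O(N^{-7}\log^2P)$. Run stage \emph{s1)}, which does not use $r_{\max}$. Then process the paths from the proof of Proposition~\ref{pro:s2} by increasing depth.

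For the path from $X_1$, suppose we know the set $V:=\{n\neq0:C_n\subseteq X_1\}$ and its \emph{anchor} $n_0$. The anchor is the deepest bus whose cluster properly contains $X_1$, or the substation if there is none. Both are known for $X_1=\mcP$. Since $X_1$ is a bundle, every bus of $V$ is fed from $n_0$ through buses of $V$. Voltage differences in $V\cup\{n_0\}$ are therefore driven only by injections in $X_1$, and paths of equal depth can again run in parallel.

Let $n_1,\ldots,n_d$ be the buses of $V$ whose clusters contain the tip $x$, ordered so that $n_{l-1}$ is the parent of $n_l$. Injecting $\dmax$ at $x$ sorts $V\cup\{n_0\}$ into $d+1$ level sets. The $l$-th consists of $n_l$ and the buses of $V$ that branch off at $n_l$. Since $\mcC\subseteq\mcH$, each such branching bus $n$ has $C_n\subseteq Y_i$ for a unique $i$, and so do all buses strictly between $n_l$ and $n$.

For each binary digit, inject $\dmax$ at all buses of those $Y_i$ whose index $i$ has this digit equal to one. Then $u_n-u_{n_l}$ is at least $g\dmax$ if $Y_i$ injects, and zero otherwise. Comparing each reading with the lowest reading in its level set thus reveals the index $i$ of every branching bus. It also reveals $n_l$, the only bus in the level set whose digits are all zero. This gives the parents of $n_1,\ldots,n_d$, as well as the set $V$ of each $Y_i$. If the latter is nonempty, its anchor is the bus $n_l$ at which it branches off; if it is empty, $Y_i$ needs no further work.

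Each bus $n\neq0$ receives its parent on the path containing $C_n$. There are $O(\log P)$ depths, each taking $O(\log P)$ actions.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
With partial data and worst-case relative errors, simultaneous probing can shorten the protocol of \cite{ck18} on large feeders by a factor of order $K$ and no more. This factor depends logarithmically on meter quality and does not grow with the feeder. Metering all buses removes the limit.

The lower bounds are minimax over the errors allowed by \eqref{eq:model}. We have not shown that the AC power flow equations generate these errors, and the constants have not been optimized. The logarithmic gap for separable errors remains open, as does the case of errors that are both constant and separable.

\section*{Appendix}

\emph{Proof of Lemma~\ref{le:bits}.} By \eqref{eq:lr}, the bits are independent given the record, with log-odds $\lambda_i=S_i-J_i/2$. Let $I$ be the set of sites with $J_i\leq\frac12\ln P$, so $|I|\geq q/2$. Given the record, the best estimate is correct with probability
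\begin{align*}
\prod_i\frac{1}{1+e^{-|\lambda_i|}}&\leq\frac{1}{\sum_{i\in I}e^{-|\lambda_i|}}\leq\frac{1}{|I|^2}\sum_{i\in I}e^{|\lambda_i|}\\
&\leq\frac{4\sqrt P}{q^2}\sum_ie^{|\lambda_i|-J_i},
\end{align*}
where the second inequality is Cauchy--Schwarz. For $b_i\in\{0,1\}$ and either sign,
\[
e^{\pm\lambda_i-J_i}\leq e^{\pm(S_i-b_iJ_i)-J_i/2}=\frac{dQ_{\bb\pm\be_i}}{dQ_{\bb}},
\]
with $\be_i$ the canonical vector of site $i$. The right side has mean one under $Q_{\bb}$, so $e^{|\lambda_i|-J_i}$ has mean at most $2$. The success probability is at most $8\sqrt P/q\leq24/\sqrt P$.

\medskip
\emph{Proof of Proposition~\ref{pro:s1}.} Suppose $B$ is a bundle. Then so is every $B_l$. We first show the property
\begin{equation}\label{eq:key}
C\in\mcC,~C\cap W_l\neq\emptyset~~\Longrightarrow~~C\supseteq B_l~\text{ or }~C\subseteq W_l.
\end{equation}
Assume $C\not\supseteq B_l$, so that $C\subsetneq B_l$. If $m\in C$, then $C$ belongs to the chain and lies in $B_{l+1}$, which misses $W_l$. Hence $m\notin C$, and $C$ does not contain $B_{l+1}$. It is not contained in $B_{l+1}$ either, since it meets $W_l$. So $C$ is disjoint from the bundle $B_{l+1}$, which proves \eqref{eq:key}.

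By \eqref{eq:key}, each $W_l$ is a bundle. A cluster inside $W$ lies in a single part, so every nonempty union of parts is a bundle too. By induction, all sets in $\mcH$ are bundles.

To find $U_j$, inject $\dmax$ at the first $j$ buses of $W$ and use $m$ as a reference. Let $y\in W$. A cluster containing $m$ but not $y$ lies in $B$ and, by \eqref{eq:key}, misses $W$, so its drop is zero. A cluster containing $y$ but not $m$ lies in the part of $y$. Thus $u_y=u_m$ if $y\notin U_j$. If $y\in U_j$ is not among the first $j$ buses, its part is a cluster with an injection, and $u_y\geq u_m+g\dmax$. Hence $U_j$ consists of the first $j$ buses and those buses of $W$ that read more than $2w$ above $m$. As $U_0=\emptyset$ and $U_{|W|}=W$, bisection takes at most $\lceil\log_2P\rceil$ actions.

Consider now the unsplit pieces of $B$ at the end of the round. Only $U_j\setminus U_{j-1}$ can have more than $|B|/2$ buses. If it does, it is a single part with at least two buses, and so it is a cluster inside $B$ that avoids $m$. The clusters inside $B$ with more than $|B|/2$ buses intersect pairwise and are therefore nested. If there are any, the pivot lies in the smallest, and hence in all of them, with probability above $1/2$. So with probability at least $1/2$, every piece has at most $|B|/2$ buses.

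Fix a bus, and let $\phi+1$ be the size of the unsplit set containing it. Each round multiplies the mean of $\phi$ by at most $3/4$. After $\lceil11\ln P\rceil$ rounds, $\Pr(\phi\geq1)\leq P(3/4)^{11\ln P}\leq P^{-2}$. A union bound over the buses gives the stated probability.

Finally, suppose only singletons remain unsplit. Given $C\in\mcC$, let $B$ be the smallest set of $\mcH$ containing it. If $B$ is a singleton, then $C=B$. Otherwise, $C$ meets both sides of the split of $B$. Both sides are bundles and neither contains $C$, so $C$ contains both. Again $C=B$.

\medskip
\emph{Proof of Theorem~\ref{th:constant}.} For the \emph{lower bound}, use the feeders indexed by $\bb$ in Section~\ref{sec:lower}. Before probing, draw the $\xi_{i,m}$ of all sites as independent zero-mean Gaussians of variance $\eta^2/(6\ln P)$. They all lie in $[-\eta,\eta]$ with probability at least $1-P^2\cdot P^{-3}$. Let $Q_{\bb}$ be the law of the record under \eqref{eq:site}, averaged over the $\xi_{i,m}$. For $0\leq i\leq P$, define
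\[
\bSigma_i:=\sigma^2\bI_T+\nu^2\sum_{m>i}\bd_m\bd_m^\top,\qquad\nu^2:=\frac{\theta^2g^2}{6\ln P}.
\]

Fix a record. This fixes the vectors $\bd_m$, even for an adaptive strategy. It also fixes the vectors $\bz_i$ of residuals defined in the proof of Theorem~\ref{th:lower}. The likelihood of the record is a product over buses. The factor of site $i$ is the Gaussian density with mean $b_ig\bd_i+r_{\max}\sum_{m>i}\xi_{i,m}\bd_m$ and covariance $\sigma^2\bI_T$, evaluated at $\bz_i$. Integrating out the $\xi_{i,m}$ gives the Gaussian density with mean $b_ig\bd_i$ and covariance $\bSigma_i$. Thus \eqref{eq:lr} holds with
\[
S_i=g\,\bd_i^\top\bSigma_i^{-1}\bz_i,\qquad J_i=g^2\,\bd_i^\top\bSigma_i^{-1}\bd_i.
\]

We now apply the log-determinant argument known from linear bandits \cite{aps}, with buses in place of time steps. The matrix determinant lemma gives $\det\bSigma_{i-1}/\det\bSigma_i=1+\nu^2\bd_i^\top\bSigma_i^{-1}\bd_i\geq1$ for every bus. Telescoping, and then bounding $\det\bSigma_0$ by the product of its diagonal entries, yields
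\begin{align*}
\sum_{\text{sites }i}\ln\left(1+\frac{\theta^2J_i}{6\ln P}\right)&\leq\ln\det(\bSigma_0/\sigma^2)\\
&\leq T\ln(1+P\theta^2\Lambda^2).
\end{align*}
A site with $J_i>\frac12\ln P$ contributes more than $\ln(1+\theta^2/12)$ to the left side. Under \eqref{eq:constant} there are at most $P/6$ such sites, so Lemma~\ref{le:bits} applies. Conditioned on the errors being admissible, the average success probability is at most $(24/\sqrt P)/(1-1/P)$. This is at most $25/\sqrt P$ for $P\geq25$, and the claim is trivial for smaller $P$.

For the \emph{upper bound}, run stage \emph{s1)} as before in $O(\log^3P)$ periods. Take $k=\lceil\ln P/(5\ln(1+4\theta))\rceil$, so that $(1+4\theta)^{k-1}<P^{1/5}$. Let $D=\Theta(P/\log P)$ be the least power of two that is at least $2P/k+4(1+\log_2P)$. Stack the actions of Proposition~\ref{pro:s2}, padded with zeros, as the columns of $\bDelta\in\mathbb{R}^{P\times D}$.

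Following \cite{hadamard}, let $\bH$ be a Hadamard matrix of order $D$, and apply each column of $\bDelta\bH/3$ once. These are valid actions because each row of $\bDelta$ has at most three nonzero entries. Multiply the matrix of readings on the right by $3\bH^\top/D$. Since the response is linear, the result is the response to $\bDelta$ plus Gaussian noise of variance at most $9\sigma^2/D$ per entry. Except with probability $O(P^{-6})$, this noise lies within $w=12\sigma\sqrt{(\ln P)/D}=O(P^{-1/2}\log P)$. For large $P$ we have $g\dmax/(4w)>P^{1/5}$, and Proposition~\ref{pro:s2} recovers $\mcC$.

\medskip
\emph{Proof of Theorem~\ref{th:separable}.} Use the same feeders indexed by $\bb$, now with $\alpha=0$ on the laterals. Put $\gamma:=\eta/3$. For a number $\zeta\in[-1,1]$ chosen below, set $\beta_m=\zeta\gamma\operatorname{sign}(\delta_m)$. Bus $m$ then delivers $\hat\delta_m=\delta_m+\zeta\gamma|\delta_m|$, and $|\hat\delta_m|\leq2|\delta_m|$. The chain lines $i$ and $i+1$ carry $F_i+\hat\delta_i$ and $F_i$, where
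\[
F_i:=\sum_{m>i}\delta_m+\zeta\gamma A_i.
\]

If $|F_i|\geq4|\delta_i|/\gamma$, both flows have magnitude at least $|\hat\delta_i|/\gamma$. The gains $\alpha_i$ and $\alpha_{i+1}$ can then change the two drops by $-b_ir_{\min}\hat\delta_i$ and $+b_ir_{\min}\hat\delta_i$, which hides the lateral; put $s_i:=0$. Otherwise, set both gains to zero and put $s_i:=r_{\min}\hat\delta_i$. In both cases, the voltages equal $\bR^0\hat{\bdelta}$ plus $b_is_i$ at each site.

Let $c:=4\dmax/\gamma^2\geq\dmax$. If $\zeta$ is uniform on $[-1,1]$, the second case occurs at site $i$ with probability at most
\[
\min\{1,c/A_i\}\leq\frac{3c}{c+A_i+|\delta_i|}=\frac{3c}{c+A_{i-1}}.
\]
Using $s_i^2\leq4r_{\min}^2\dmax|\delta_i|$ and $|\delta_i|=A_{i-1}-A_i$, the mean of $\sum_is_i^2$ is at most
\[
12c\,r_{\min}^2\dmax\sum_{i=1}^P\frac{A_{i-1}-A_i}{c+A_{i-1}}\leq12c\,r_{\min}^2\dmax\ln(1+P).
\]

For each action, choose a $\zeta$ for which $\sum_is_i^2$ meets this bound. The choice does not involve $\bb$. Hence \eqref{eq:lr} holds as in the proof of Theorem~\ref{th:lower}, with residuals taken relative to $\bR^0\hat{\bdelta}$, and every record has $\sum_iJ_i=O(T\log P)$. If $T/P$ is below a suitable constant, at most $P/6$ sites have $J_i>\frac12\ln P$, and Lemma~\ref{le:bits} completes the proof.

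\begin{thebibliography}{99}
\bibitem{park} S.~Park, D.~Deka, and M.~Chertkov, ``Exact topology and parameter estimation in distribution grids with minimal observability,'' in \emph{Proc. Power Systems Computation Conf.}, 2018.
\bibitem{tutorial} D.~Deka, V.~Kekatos, and G.~Cavraro, ``Learning distribution grid topologies: A tutorial,'' arXiv:2206.10837, 2022.
\bibitem{ck19} G.~Cavraro and V.~Kekatos, ``Inverter probing for power distribution network topology processing,'' \emph{IEEE Trans. Control Netw. Syst.}, 2019; arXiv:1802.06027.
\bibitem{ck18} G.~Cavraro and V.~Kekatos, ``Graph algorithms for topology identification using power grid probing,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~4, pp.~689--694, 2018; arXiv:1803.04506.
\bibitem{taheri} S.~Taheri, V.~Kekatos, and G.~Cavraro, ``An MILP approach for distribution grid topology identification using inverter probing,'' arXiv:2004.02370, 2020.
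\bibitem{li} T.~Li, L.~Werner, and S.~H. Low, ``Learning graphs from linear measurements: Fundamental trade-offs and applications,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~6, 2020.
\bibitem{rin} N.~Rin, I.~Shames, I.~R. Petersen, and E.~L. Ratnam, ``Data requirements for electric grid topology and admittance estimation,'' arXiv:2605.00404, 2026.
\bibitem{king} V.~King, L.~Zhang, and Y.~Zhou, ``On the complexity of distance-based evolutionary tree reconstruction,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2003.
\bibitem{hadamard} M.~Harwit and N.~J.~A. Sloane, \emph{Hadamard Transform Optics}. Academic Press, 1979.
\bibitem{feige} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol.~23, no.~5, 1994.
\bibitem{ek} E.~Emamjomeh-Zadeh and D.~Kempe, ``Adaptive hierarchical clustering using ordinal queries,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2018.
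\bibitem{afshar} R.~Afshar, M.~T. Goodrich, P.~Matias, and M.~C. Osegueda, ``Reconstructing biological and digital phylogenetic trees in parallel,'' in \emph{Proc. European Symp. Algorithms}, 2020.
\bibitem{st} D.~D. Sleator and R.~E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. Syst. Sci.}, vol.~26, no.~3, 1983.
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.
\end{thebibliography}
\end{document}
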